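\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent\textit{#1.}\ }{\hfill$\square$\par}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\mse}{\mathrm{MSE}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}

\title{Minimax XMSE Regret over Kernel Dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Excess mean squared error (XMSE) has been proposed as a criterion for choosing
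the kernel of an empirical Bayes (EB) estimator. The known oracle bounds
control the criterion at the chosen kernel, but not the risk of the estimator
that makes the choice. This paper determines how close that risk can come to
the oracle. For $n$ parameters and $M$ kernels, put
$\varepsilon=\min\{1,\log M/n\}$. As a fraction of the largest possible oracle
gain, the minimax regret is of order $\varepsilon^{1/2}$ for rules that select
a kernel, $\varepsilon^{2/3}$ for rules that weight the candidate estimates,
and $\varepsilon$ for unrestricted estimators. Upper and lower bounds match up
to absolute constants. Weighting, which is optimal in classical aggregation
theory, is therefore suboptimal at second order by a power of the dimension.
The optimal rate is attained by adding commutator terms to an exponentially
weighted average. For fixed kernels, the same construction gives a
finite-sample oracle inequality whose remainder is of order $N^{-2}\log M$ in
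the sample size $N$. We also give two kernels for which the plug-in XMSE
selector has infinite regret.
\end{abstract}

\begin{IEEEkeywords}
Aggregation, empirical Bayes, excess mean squared error, kernel selection,
minimax lower bounds.
\end{IEEEkeywords}

\section{Introduction}

In a regression model of fixed order, the risks of kernel-based EB estimators
differ from that of maximum likelihood (ML) only at order $N^{-2}$. The
coefficient of this order,
\[
 \mathrm{XMSE}(\widehat\theta)=\lim_{N\to\infty}
 N^2\big[\mse(\widehat\theta)-\mse(\widehat\theta_{\mathrm{ML}})\big],
\]
was introduced in \cite{ju2026}. Chen and Zheng \cite{chen2026} use it to
choose both a kernel from a dictionary and a weight for mixing EB with ML.
They prove that the criterion at the plug-in choice converges to the oracle
value. Under a sub-Gaussian condition with scale $s_N\to0$, the gap is of order
$s_N\sqrt{\log M}$, even for growing dictionaries
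\cite[Thms.~10--11, Cors.~3--5]{chen2026}. They leave open the risk of the
estimator with the data-dependent choice inside the expectation.

We ask how far the dictionary bounds can be extended to that risk, by any
estimator. There are four results.
\begin{enumerate}
\item No estimator has vanishing regret over all dictionaries. For $M$ kernels
with condition number at most $\kappa$ relative to the design, the minimax
normalized regret is of order $\kappa n\min\{\log M,n\}$.
\item For $\log M\le n$, the best rules that select one kernel have regret of
order $\kappa n^{3/2}(\log M)^{1/2}$. The best rules that combine the
candidates with bounded data-dependent weights, of either sign, have regret of
order $\kappa n^{4/3}(\log M)^{2/3}$.
\item An explicit commutator correction removes the loss from weighting. It
also yields a finite-sample oracle inequality with leading constant one and a
remainder of order $N^{-2}\log M$.
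\item The selector of \cite{chen2026} can have infinite regret with two
well-conditioned kernels.
\end{enumerate}
These results do not contradict the theorems of \cite{chen2026}, which concern
the criterion only.

\section{Related Work}

The closest work is \cite{chen2026}, from which we take the oracle and its
formula. That formula rests on the expansion in \cite{ju2026}. Estimators
without hyperparameters that reproduce the XMSE of a given EB rule are
constructed in \cite{ju2025,ju2026bayes}. These papers give no lower bounds
against a dictionary oracle.

In classical aggregation theory, selecting one candidate is suboptimal and
convex weights attain the optimal rate \cite{tsybakov2003,juditsky2008}. Our
exponents $1/2$ and $1$ have counterparts there. Leung and Barron
\cite{leung2006} analyzed exponential weights through Stein's identity
\cite{stein1981}, following work on multiple shrinkage \cite{george1986}.
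Dalalyan and Salmon \cite{dalalyan2012} treated affine estimators, with a
commutativity condition in their main sharp inequality, and
\cite{dai2014,bellec2018} removed that condition by $Q$-aggregation. The
remainders in these results are the noise variance times $\log M$. Here this
means order $N^{-1}\log M$, which diverges on the XMSE scale. We use the
exponential weights and the entropy bound of \cite{leung2006}. To our
knowledge, the commutator correction and the intermediate exponent $2/3$ are
new.

Two further tools are borrowed. The link between Bayes risk, Fisher
information and Schr\"odinger operators is due to Brown \cite{brown1971} and,
for second-order asymptotics, to Levit \cite{levit1986}. Lemma~\ref{lem:avg}
is a vector-field form of the IMS localization formula \cite{cycon1987}. We
prove the versions that we need.

\section{Problem Setup}

Let $Y=\Phi\theta+E$, where $\theta\in\R^n$,
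$E\sim\mathcal N(0,\sigma^2I_N)$ and
$\widehat\Sigma=\Phi^\top\Phi/N\to\Sigma\succ0$. The variance and the
deterministic design sequence are known. The ML estimator is
$X\sim\mathcal N(\theta,W)$ with $W=\sigma^2(\Phi^\top\Phi)^{-1}$. The
regularized estimator with kernel $P\succ0$ is
\[
 \widehat\theta_P=X-W(P+W)^{-1}X .
\]
Given a dictionary $\mathcal K=\{K_1,\dots,K_M\}$ of positive definite
matrices, the EB candidate $\widehat\theta_j$ uses $P=\widehat\eta_jK_j$ with
$\widehat\eta_j=X^\top K_j^{-1}X/n$. This is the scaled EB rule of
\cite{chen2026} with $\alpha=1$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator
norm. The letters $c,C$ denote positive absolute constants that may change
from line to line, and $\asymp$ means equality up to such constants. We use the
coordinates
\[
 x=\Sigma\theta,\quad G_j=(\Sigma K_j\Sigma)^{-1},\quad T_j=\Tr G_j,\quad
 p_j=x^\top G_jx,\quad D_j=|G_jx|^2,\quad r_j=D_j/p_j .
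\]
Every positive definite $G_j$ arises from a kernel, and rescaling $G_j$ does
not change $\widehat\theta_j$. By \cite[Thm.~1 and Sec.~VI]{chen2026}, for
$x\ne0$ the mixture $X+\omega(\widehat\theta_j-X)$ has XMSE
$\sigma^4q_j(\omega;x)$, where
\begin{equation}\label{eq:q}
 q_j(\omega;x)=\lambda^2D_j-2\lambda T_j+4\lambda r_j,
 \qquad \lambda=\omega n/p_j .
\end{equation}
Let $q_j^\star=\min_{\omega\in[0,1]}q_j$. The minimizer $\omega_j^\star$ is the
projection of $(T_j/r_j-2)/n$ onto $[0,1]$, so
\begin{equation}\label{eq:interior}
 q_j^\star=-(T_j-2r_j)^2/D_j
 \qquad\text{if } T_j/(n+2)\le r_j\le T_j/2 .
\end{equation}
The dictionary oracle is $q^\star=\min_jq_j^\star$.

For a sequence of estimators, possibly randomized, define
\[
 \Delta_N(x)=\sigma^{-4}N^2\big[\mse(\widehat\theta)-\mse(X)\big],\qquad
 \Reg=\sup_F\,\limsup_{N\to\infty}\,\sup_{x\in F}\,
 |x|^2\big[\Delta_N(x)-q^\star(x)\big],
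\]
where $F$ ranges over compact subsets of $\R^n\setminus\{0\}$. The factor
$|x|^2$ matches the homogeneity of $q^\star$. Local uniformity is the usual
protection against superefficiency.

A \emph{weighting rule} has the form
$X+\sum_j\widehat w_j(\widehat\theta_j-X)$. Its real weights may depend on the
data and on $N$ in any way, provided that they are bounded by some constant
independent of $N$. A \emph{selection rule} is a weighting rule with at most one
nonzero weight in each realization. Let $\mathcal D(n,M,\kappa)$ be the set of
dictionaries with at most $M$ kernels in which every $G_j$ has condition number
at most $\kappa$. We define
\[
 \mathcal R_{\mathrm{all}}=\sup_{\mathcal K\in\mathcal D(n,M,\kappa)}\
 \inf_{\widehat\theta}\ \Reg ,
\]
and define $\mathcal R_{\mathrm{wt}}$ and $\mathcal R_{\mathrm{sel}}$ by
restricting the infimum to weighting and selection rules. By \eqref{eq:q},
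\begin{equation}\label{eq:ml}
 0\le-|x|^2q^\star(x)\le2\kappa n^2 ,
\end{equation}
so ML itself has regret at most $2\kappa n^2$.

We write every estimator as $X+\sigma^2\widehat g/N$ and call $\widehat g$ its
correction. The correction of $\widehat\theta_j$ is
$-\widehat\Sigma^{-1}(\widehat\eta_jK_j+W)^{-1}X$. It is $O(N|X|)$ everywhere.
As a function of $\Sigma X$, it converges to $x\mapsto-nG_jx/p_j$ in $C^1$ on
compact subsets of $\R^n\setminus\{0\}$.

\section{Commutator-Corrected Aggregate}

For a vector field $g$ and a square matrix $A$, put
\[
 \cS[g]=|g|^2+2\operatorname{div}g,\qquad
 R_A(x)=\cS[-Ax]=|Ax|^2-2\Tr A .
\]
For symmetric matrices $0\preceq A,B\preceq\Lambda I$, define the corrected
midpoint
\[
 \Psi(A,B)=\frac{A+B}{2}+\frac{(A-B)(BA-AB)}{8\Lambda^2}.
\]
Let $(A_\alpha)$ be a family of such matrices, and let $w(x)$ be a probability
distribution on the indices. The aggregate is the field
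\begin{equation}\label{eq:agg}
 g(x)=-\E_{w\otimes w}\big[\Psi(A_\alpha,A_{\alpha'})\big]\,x ,
\end{equation}
where $\alpha$ and $\alpha'$ are independent with law $w(x)$. For commuting
matrices this is the ordinary weighted average. In general it leaves the span
of the vectors $A_\alpha x$.

\section{Main Results}

This section proves the upper bounds, and Section~\ref{sec:lower} proves the
matching lower bounds. We first compute the cost of letting weights depend on
the data. We then show that the corrected midpoint earns a gain of the same
form, so that the two cancel. This gives the finite-sample inequality and,
after the kernel scale is included among the indices, the unrestricted rate.
Without the cancellation one obtains the two slower rates.

For weights with density $w_\alpha(x)$, write
$\cI(w)=\E_w|\nabla_x\log w_\alpha|^2$. For vectors, $\Var_w$ is the mean
squared distance from the mean. Exponential weights
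$w_\alpha\propto e^{-\beta f_\alpha(x)}$ satisfy
\begin{equation}\label{eq:gibbs}
 \cI(w)=\beta^2\Var_w(\nabla f_\alpha),\qquad
 \E_wf_\alpha\le\min_\alpha f_\alpha+\beta^{-1}\log M .
\end{equation}
The second statement is for at most $M$ indices, and holds because the entropy
of $w$ is then at most $\log M$.

\begin{lemma}[Averaging corrections]\label{lem:avg}
Let $g_\alpha$ and $w_\alpha$ be locally Lipschitz in $x$, uniformly in
$\alpha$, and let $g=\E_wg_\alpha$. Almost everywhere,
\begin{align}
 \cS[g]+\Var_w(g_\alpha)
 &\le\E_w\cS[g_\alpha]+2\sqrt{\cI(w)\Var_w(g_\alpha)},\label{eq:avg1}\\
 \cS[g]&\le\E_w\cS[g_\alpha]+\cI(w).\label{eq:avg2}
\end{align}
\end{lemma}

\begin{proof}
We have $|g|^2=\E_w|g_\alpha|^2-\Var_w(g_\alpha)$. Since
$\E_w\nabla\log w_\alpha=0$, we also have
$\operatorname{div}g=\E_w\operatorname{div}g_\alpha
+\E_w[(g_\alpha-g)^\top\nabla\log w_\alpha]$. The Cauchy--Schwarz inequality
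gives \eqref{eq:avg1}, and $2\sqrt{ab}\le a+b$ gives \eqref{eq:avg2}.
\end{proof}

\begin{lemma}[Gain of the corrected midpoint]\label{lem:mid}
For symmetric $0\preceq A,B\preceq\Lambda I$,
\[
 R_{\Psi(A,B)}\le\frac{R_A+R_B}{2}-\frac{|\nabla R_A-\nabla R_B|^2}{64\Lambda^2}.
\]
Consequently the aggregate \eqref{eq:agg} satisfies
\begin{equation}\label{eq:key}
 \cS[g]\le\E_wR_{A_\alpha}
 -\frac{\Var_w(\nabla R_{A_\alpha})}{32\Lambda^2}+2\cI(w).
\end{equation}
\end{lemma}

\begin{proof}
Put $S=(A+B)/2$ and $H=(A-B)/2$, so that $\|S\|\le\Lambda$ and
$\|H\|\le\Lambda/2$. Then $\Psi=S+H(SH-HS)/(2\Lambda^2)$, and hence
$\Tr\Psi=\Tr S$. Let $a=HSx/\Lambda$ and $b=SHx/\Lambda$. From
$\Psi x=Sx+H(b-a)/(2\Lambda)$ we get
\[
 |\Psi x|^2\le|Sx|^2+a^\top b-|a|^2+\tfrac1{16}|a-b|^2 .
\]
On the other hand, $(|Ax|^2+|Bx|^2)/2=|Sx|^2+|Hx|^2\ge|Sx|^2+|b|^2$. Therefore
\[
 \frac{R_A+R_B}{2}-R_\Psi\ge|a|^2+|b|^2-a^\top b-\tfrac1{16}|a-b|^2
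 \ge\tfrac14|a+b|^2 .
\]
The first claim follows because
$\nabla R_A-\nabla R_B=2(A^2-B^2)x=4\Lambda(a+b)$. For the second, apply
\eqref{eq:avg2} with the weights $w\otimes w$. Here
$\cI(w\otimes w)=2\cI(w)$, and the mean squared difference of two independent
copies is twice the variance.
\end{proof}

\begin{theorem}[Finite-sample oracle inequality]\label{thm:finite}
Let $P_1,\dots,P_M\succ0$ be deterministic. Put $A_j=W(P_j+W)^{-1}W$ and
$\Lambda=\max_j\|A_j\|$. Let $g$ be the aggregate \eqref{eq:agg} with
$w_j\propto\exp\{-R_{A_j}/(8\Lambda)\}$. For every full-rank design and every
$\theta$,
\[
 \mse\big(X+g(W^{-1}X)\big)\le\min_j\mse(\widehat\theta_{P_j})+8\Lambda\log M .
\]
Moreover, $\Lambda\le\|W\|$ and
$\Lambda\le\|W\|^2\max_j\|P_j^{-1}\|=O(N^{-2})$.
\end{theorem}

\begin{proof}
By \eqref{eq:gibbs}, the last two terms of \eqref{eq:key} cancel, and
$\cS[g]\le\min_jR_{A_j}+8\Lambda\log M$. For a smooth field $f$ with
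polynomially bounded derivative, Gaussian integration by parts gives
\[
 \mse\big(X+f(W^{-1}X)\big)-\mse(X)=\E\,\cS[f](W^{-1}X).
\]
Apply this to $g$ and to $f(x)=-A_jx$, which yields $\widehat\theta_{P_j}$.
The bounds on $\Lambda$ follow from $(P_j+W)^{-1}\preceq W^{-1}$ and
$(P_j+W)^{-1}\preceq P_j^{-1}$.
\end{proof}

\begin{lemma}[From fields to regret]\label{lem:field}
Let $\widehat g=g_N(\Sigma X)$, where $|g_N(x)|=O(N(1+|x|))$ uniformly in $x$
and $g_N\to g$ in Lipschitz norm on compact subsets of $\R^n\setminus\{0\}$.
If $\cS[g]\le q^\star+\rho/|x|^2$ almost everywhere, then $\Reg\le\rho$.
If one of finitely many such corrections $g_{j,N}$ is drawn with locally
Lipschitz probabilities $w(\Sigma X)$, the same holds with
$\cS[\E_wg_j]+\Var_w(g_j)$ in place of $\cS[g]$.
\end{lemma}

\begin{proof}
Fix $F$. Multiply $g_N$ and $g$ by a smooth cutoff that is compactly supported
in $\R^n\setminus\{0\}$ and equals one near $F$. By Gaussian tail bounds, this
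changes $\Delta_N$ by $o(1)$ uniformly on $F$. Gaussian integration by parts
then gives
\[
 \Delta_N=\E\big[|g_N|^2+2\Tr(\nabla g_N\,\Sigma\widehat\Sigma^{-1})\big](\Sigma X)
 =\E\,\cS[g](\Sigma X)+o(1)
\]
uniformly on $F$. The majorant $q^\star+\rho/|x|^2$ is continuous, and
$\Sigma X$ concentrates at $x$ uniformly on $F$. This proves the first claim.
Randomization adds the expected conditional variance of the correction to
$\Delta_N$, which proves the second.
\end{proof}

\begin{theorem}[Unrestricted upper bound]\label{thm:upper}
For every dictionary in $\mathcal D(n,M,\kappa)$ there is an estimator with
\[
 \Reg\le e\,\kappa n\,(12\log M+20)+16\pi^2 .
\]
\end{theorem}

\begin{proof}
Normalize $\|G_j\|=1$. First fix $\Lambda>0$ and put $\beta=1/(12\Lambda)$.
Use the indices $(j,\lambda)$ with $\lambda\in[0,\Lambda]$, and the matrices
$\lambda G_j$. Write $R_{j,\lambda}=\lambda^2D_j-2\lambda T_j$. Let $m_j(x)$ be
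its minimum over $[0,\Lambda]$. For $x\ne0$ the minimizer $\lambda_j$ is
unique, so $m_j$ is $C^1$ with $\nabla m_j=2\lambda_j^2G_j^2x$. Draw $j$ with
probability $\nu_j\propto e^{-\beta m_j}$, and then draw $\lambda$ with density
$\rho_j(\lambda)\propto e^{-\beta R_{j,\lambda}}$. Call the joint law $w$.

Convexity in $\lambda$ and integration by parts give
\begin{equation}\label{eq:equi}
 \E_{\rho_j}[R_{j,\lambda}-m_j]
 \le\E_{\rho_j}[(\lambda-\lambda_j)\,\partial_\lambda R_{j,\lambda}]\le1/\beta ,
\end{equation}
since both boundary terms are nonpositive. Optimality of $\lambda_j$ gives
$(\lambda-\lambda_j)^2D_j\le R_{j,\lambda}-m_j$. Thus
$z=\nabla R_{j,\lambda}-\nabla m_j=2(\lambda^2-\lambda_j^2)G_j^2x$ satisfies
$\E_w|z|^2\le16\Lambda^2/\beta$. It follows that
\begin{align*}
 \cI(w)&=\beta^2\Var_\nu(\nabla m_j)
   +\beta^2\E_\nu\Var_{\rho_j}(\nabla R_{j,\lambda})\\
 &\le2\beta^2\Var_w(\nabla R_{j,\lambda})+3\beta^2\E_w|z|^2
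 \le2\beta^2\Var_w(\nabla R_{j,\lambda})+4\Lambda .
\end{align*}
Since $4\beta^2\le1/(32\Lambda^2)$, inequalities \eqref{eq:key},
\eqref{eq:gibbs} and \eqref{eq:equi} show that the aggregate $g_\Lambda$
satisfies
\begin{equation}\label{eq:onescale}
 \cS[g_\Lambda]\le\min_jm_j+\Lambda(12\log M+20).
\end{equation}
In \eqref{eq:q} we have $\lambda\le\kappa n/|x|^2$ and $4\lambda r_j\ge0$.
Hence $\min_jm_j\le q^\star$ wherever $\Lambda\ge\kappa n/|x|^2$.

It remains to let $\Lambda$ follow $|x|$. For $k\in\mathbb Z$, let
$\chi_k=\cos^2\{\frac\pi2(4\log|x|-k)\}$ if $|4\log|x|-k|\le1$, and let
$\chi_k=0$ otherwise. These weights sum to one, and
$\cI(\chi)=16\pi^2/|x|^2$ almost everywhere. Put
$\Lambda_k=\kappa ne^{-(k-1)/2}$. On the support of $\chi_k$ we have
$\kappa n\le\Lambda_k|x|^2\le e\kappa n$. By \eqref{eq:avg2} and
\eqref{eq:onescale}, the field $g=\sum_k\chi_kg_{\Lambda_k}$ satisfies
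\[
 |x|^2(\cS[g]-q^\star)\le e\,\kappa n\,(12\log M+20)+16\pi^2 .
\]
Since $|g|\le C\kappa n/|x|$, Lemma~\ref{lem:field} applies to
$g_N=g\,1\{|x|\ge1/N\}$.
\end{proof}

\begin{theorem}[Upper bounds for weighting and selection]\label{thm:upper2}
Let $M\ge2$ and $\log M\le n$. For every dictionary in
$\mathcal D(n,M,\kappa)$ there are a weighting rule with
$\Reg\le C\kappa n^{4/3}(\log M)^{2/3}$ and a randomized selection rule with
$\Reg\le C\kappa n^{3/2}(\log M)^{1/2}$. Both use nonnegative weights with sum
at most one.
\end{theorem}

\begin{proof}
Normalize $\|G_j\|=1$, so that $D_j\le p_j$, $T_j\le n$ and
$|x|^2\le\kappa p_j$. The mixture with weight $\omega_j^\star(\Sigma X)$ has
limiting field $g_j=-n\omega_j^\star G_jx/p_j$, and
$|g_j|\le n\sqrt\kappa/|x|$. We have
$(G_jx)^\top\nabla r_j=2(x^\top G_j^3x/p_j-r_j^2)\le2r_j$. Also
$T_j/r_j\le n+2$ when $\omega_j^\star<1$. So, almost everywhere,
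\[
 \cS[g_j]=q_j^\star+1\{0<\omega_j^\star<1\}\,
 \frac{2T_j\,(G_jx)^\top\nabla r_j}{r_j^2\,p_j}
 \le q_j^\star+\frac{4\kappa(n+2)}{|x|^2}.
\]
Since $|\nabla p_j|$ and $|\nabla D_j|$ are at most $2\sqrt{p_j}$, formula
\eqref{eq:q} gives $|q_j|\le Cn^2/p_j$ and $|\nabla q_j|\le Cn^2/p_j^{3/2}$ for
each fixed $\omega$. Hence $f_j=|x|^2q_j^\star$ satisfies
$|\nabla f_j|\le\Gamma/|x|$ with $\Gamma=C\kappa^{3/2}n^2$.

Take $w_j\propto e^{-\beta f_j}$, so that $\cI(w)\le\beta^2\Gamma^2/|x|^2$.
If the mixtures are averaged with these weights, then \eqref{eq:avg2} and
Lemma~\ref{lem:field} give
\[
 \Reg\le4\kappa(n+2)+\beta^{-1}\log M+\beta^2\Gamma^2 .
\]
If one mixture is drawn with these probabilities, then \eqref{eq:avg1} gives
\[
 \Reg\le4\kappa(n+2)+\beta^{-1}\log M+2\beta\Gamma n\sqrt\kappa .
\]
Minimizing each bound over $\beta$ proves the theorem.
\end{proof}

\section{Least Favorable Dictionaries}\label{sec:lower}

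Throughout this section, $n\ge6$, $M\ge2$ and $\kappa\ge4$. We put
\[
 \mu=2/\kappa\le\tfrac12,\qquad
 d=\min\{\lfloor\log_2M\rfloor,\lfloor n/4\rfloor\}\asymp\min\{\log M,n\}.
\]
Both dictionaries below have $2^d$ kernels. The eigenvalues of their matrices
$G_j$ lie in $[\mu,3/2]$, so both belong to $\mathcal D(n,M,\kappa)$.

\begin{lemma}[Bayes bound for constrained corrections]\label{lem:bayes}
Let $x$ have density $\phi^2$, where $\phi\in C_c^\infty(\R^n\setminus\{0\})$,
and let $s=2\nabla\phi/\phi$ be its score. Suppose that, for almost every $x$
in the support, $\dist(\widehat g,\cC(x))\to0$ in probability, where $\cC(x)$
is a measurable family of closed sets. Then
\begin{equation}\label{eq:bayes}
 \Reg\cdot\E|x|^{-2}\ge\E\big[\dist(s,\cC(x))^2-|s|^2-q^\star(x)\big].
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\Reg<\infty$, so that $\E|\widehat g|^2<\infty$ for large $N$.
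Integration by parts in $\theta$ gives
$\E[\theta-X\mid Y]=W\Sigma\,\E[s\mid Y]$. With
$s_N=\widehat\Sigma^{-1}\Sigma s$, we obtain the exact identity
\[
 \E\Delta_N(x)=\E\big[|\widehat g|^2-2\widehat g^\top s_N\big]
 =\E|\widehat g-s_N|^2-\E|s_N|^2 .
\]
Now $s_N\to s$ in $L^2$. Apply Fatou's lemma to the first term on the right,
and the definition of $\Reg$ to the left side.
\end{proof}

We may take $\cC(x)=\R^n$ for any estimator,
$\cC(x)=\operatorname{span}\{G_jx\}_j$ for a weighting rule, and
$\cC(x)=\bigcup_j\R\,G_jx$ for a selection rule. In each case
$|s|^2-\dist(s,\cC(x))^2=|s|_\cC^2$, where $|s|_\cC$ is the largest length of a
projection of $s$ onto one of the subspaces forming $\cC(x)$. This is a
seminorm bounded by $|s|$. Smooth truncation therefore extends
\eqref{eq:bayes}, in these three cases, to Schwartz functions $\phi$ that
vanish near the origin.

\begin{theorem}[Lower bound for all estimators]\label{thm:lower}
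There is a dictionary in $\mathcal D(n,M,\kappa)$ for which every estimator has
$\Reg\ge\kappa nd/432$.
\end{theorem}

\begin{proof}
Let $k=\lfloor n/(4d)\rfloor\ge n/(8d)$ and $m=2dk\le n/2$. Split the first $m$
coordinates into $d$ pairs of blocks of size $k$. Let $\mathcal B$ consist of
the $2^d$ diagonal matrices that equal $+1$ on one block of each pair, $-1$ on
the other, and $0$ on the last $n-m$ coordinates. Put
$G_0=\diag(I_m,\mu I_{n-m})$, with associated quantities $p_0$ and $r_0\le1$.
The dictionary is $\{G_0+aB:B\in\mathcal B\}$, where $a\le1/3$ is chosen below.
All its members have the same trace as $G_0$.

Let $U=G_0^{1/2}x/\sqrt{p_0}$ and $z=\max_{B}U^\top BU\in[0,1]$. The member
with $U^\top BU=-z$ has
\[
 p=p_0(1-az),\qquad D\le p_0(r_0-2az+a^2),\qquad r\le r_0+2a^2 .
\]
Since $p\le p_0$, the value $\lambda=(n-2)/p_0$ is feasible in \eqref{eq:q}.
For $G_0$, the same value of $\lambda$ in \eqref{eq:q} gives $\cS[g_0]$, where
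$g_0=-(n-2)G_0x/p_0$. As $n\ge6$, subtraction gives
\begin{equation}\label{eq:gap}
 p_0\big(\cS[g_0]-q^\star\big)\ge(n-2)^2(2az-a^2)-8(n-2)a^2
 \ge(n-2)^2(2az-3a^2).
\end{equation}

Fix a nonzero $\chi\in C_c^\infty(\R)$ and let
$\phi_L=p_0^{-(n-2)/4}\chi(L^{-1}\log p_0)$. In polar coordinates for
$G_0^{1/2}x$, we have $\int f(U)p_0^{-1}\phi_L^2=c_\chi L\,\E f(U)$. Here $U$ is
uniform on the sphere, and $c_\chi>0$ depends on neither $f$ nor $L$. Since
$g_0=2\nabla\log p_0^{-(n-2)/4}$, integration by parts gives
\[
 \int\big(4|\nabla\phi_L|^2+\cS[g_0]\phi_L^2\big)
 =\int|2\nabla\phi_L-g_0\phi_L|^2=O(1/L).
\]
Apply \eqref{eq:bayes} to the normalized $\phi_L$ with $\cC=\R^n$, use
\eqref{eq:gap}, and let $L\to\infty$. This yields
\[
 \Reg\cdot\E\big[p_0/|x|^2\big]\ge(n-2)^2(2a\,\E z-3a^2),
\]
where $p_0/|x|^2$ is a function of $U$. Choose $a=\E z/3$. The right side is
then $(n-2)^2(\E z)^2/3$.

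A standard Gaussian vector has independent length and direction. The
difference of two independent $\chi^2_k$ variables has the law of
$2Z^\top Z'$, with $Z,Z'$ independent standard Gaussian vectors in $\R^k$.
Hence
\[
 \E z=\frac{2d}{n}\,\E|Z^\top Z'|\ge\frac{4d\sqrt k}{\pi n}\ge\sqrt{\frac d{8n}} .
\]
Finally, $p_0/|x|^2\le\mu/\sum_{i>m}U_i^2$, and the latter has mean
$\mu(n-2)/(n-m-2)\le8/\kappa$. Therefore
$\Reg\ge\kappa d(n-2)^2/(192n)\ge\kappa nd/432$.
\end{proof}

The second dictionary does not commute. It has a region in which the
corrections $G_jx$ are close together while the criteria $q_j^\star$ have very
different gradients. The oracle profits from the gradients. We choose the prior
so that this profit cancels for every correction in the span of the candidates.

\begin{theorem}[Lower bounds for selection and weighting]\label{thm:lower2}
We have $\mathcal R_{\mathrm{sel}}\ge c\,\kappa n^{3/2}d^{1/2}$ and
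$\mathcal R_{\mathrm{wt}}\ge c\,\kappa n^{4/3}d^{2/3}$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:lower}, it suffices to treat the case where $d/n$ is below
a small absolute constant.

\emph{Step 1: the dictionary.}
Write $x=(v,b,t,y)\in\R\times\R\times\R\times\R^{n-3}$, and identify $\R^d$
with the first $d$ coordinates of $\R^{n-3}$. Let $\gamma=1/3$. For $u\in\R^d$,
define the symmetric matrix $G_u$ by
\[
 x^\top G_ux=\mu v^2+b^2+t^2+|y|^2+2\gamma t\,(b+u^\top y).
\]
The dictionary is indexed by $u\in\mathcal U=\{\pm d^{-1/2}\}^d$. Its matrices
have eigenvalues $\mu$, $1$ and $1\pm\sqrt2/3$, and common trace $T=n-1+\mu$.
With $\xi_u=u^\top y$, we have $G_ux=a+e_u$, where
\[
 a=G_0x=(\mu v,\ b+\gamma t,\ t+\gamma b,\ y),\qquad
 e_u=(0,\ 0,\ \gamma\xi_u,\ \gamma tu).
\]
Put $D_*=|a|^2+\gamma^2t^2$. For $u\in\mathcal U$,
\begin{equation}\label{eq:Du}
 D_u=D_*+2\gamma(2t+\gamma b)\xi_u+\gamma^2\xi_u^2 .
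\end{equation}

\emph{Step 2: the prior.}
Let $(d/n)^{1/4}\le\delta\le\delta_0$, where $\delta_0\le1/20$ is a small
absolute constant. Put
\[
 \bar D=\frac\mu{16}+1+\gamma^2,\qquad \bar\lambda=\frac n{\bar D},\qquad
 \tau^2=\frac{\delta^2}{\gamma\bar\lambda},\qquad
 h=\tau\sqrt d\asymp\delta\sqrt{d/n}.
\]
Thus $h\le C\delta^3$. Let $\zeta_1,\zeta_2,\zeta_3$ have density proportional
to $\exp\{-1/(1-\zeta^2)\}$ on $(-1,1)$. The score of this density has moments
of all orders. Take the independent variables
\[
 v=\mu^{-1/2}(\tfrac14+\delta\zeta_1),\qquad b=1+\delta\zeta_2,\qquad
 t=\delta^2(1+\delta\zeta_3),\qquad y\sim\mathcal N(0,\tau^2I_{n-3}).
\]
Then $|x|^2\ge v^2\ge\kappa/50$. Each of $|a|^2$, $D_*$ and $D_u$ is at least
$(b+\gamma t)^2\ge1/2$.

We write $\cO(\eta)$ for a random quantity whose largest absolute value over
$u\in\mathcal U$ has $L^k$ norm at most $C_k\eta$ for every finite $k$, with
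$C_k$ depending only on $k$. By H\"older's inequality these bounds multiply.
The first $d$ coordinates of $y$ have norm $\cO(h)$, so $\xi_u=\cO(h)$. Also
$|y|^2=\cO(\delta^2)$, so $|a|^2$, $D_*$ and $D_u$ all equal
$\bar D+\cO(\delta)$. From \eqref{eq:Du},
\begin{equation}\label{eq:inv}
 \frac1{D_u}=\frac1{D_*}-\frac{2\gamma^2\xi_u}{\bar D^2}+\cO(\delta h).
\end{equation}

The score is $s=(s_v,s_b,s_t,-y/\tau^2)$, with $s_v=\cO(\sqrt\mu/\delta)$,
$s_b=\cO(1/\delta)$ and $s_t=\cO(\delta^{-3})$. Define $Z$ by
$-s^\top a=T+Z$. Since $|y|^2/\tau^2$ is $\chi^2_{n-3}$, we have
$Z=\cO(\sqrt n+\delta^{-3})$. As $n\delta^4\ge1$, both $Z$ and $s_t$ are
$\cO(n\delta)$. For every $u\in\R^d$,
\begin{equation}\label{eq:inner}
 s^\top e_u=\gamma\Big(s_t-\frac t{\tau^2}\Big)\xi_u
 =\big(-\gamma^2\bar\lambda+\cO(n\delta)\big)\xi_u,\qquad
 a^\top e_u=\gamma(2t+\gamma b)\xi_u=\big(\gamma^2+\cO(\delta)\big)\xi_u ,
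\end{equation}
and the coefficients of $\xi_u$ do not depend on $u$.

Because $\operatorname{div}a=T$, integration by parts gives
$\E[Z/D_*]=\E[a^\top\nabla(1/D_*)]$. This is bounded by an absolute constant,
since $|a^\top\nabla D_*|=|2a^\top G_0a+2\gamma^2t(t+\gamma b)|\le4D_*$. Hence
\begin{equation}\label{eq:base}
 \E\frac{(T+Z)^2}{D_*}\le\E\frac{T^2}{D_*}+C(n+\delta^{-6}).
\end{equation}

\emph{Step 3: the oracle.}
By Chebyshev's inequality, the event $|y|^2\le2n\tau^2$ has probability at least
$1-2/n$. On it, $D_u\ge10/9-C\delta$ and $p_u\le17/16+C\delta$. So
$1\le r_u\le3/2$ if $\delta_0$ is small, and \eqref{eq:interior} gives
$q_u^\star\le-T^2/D_u+Cn$. Off this event,
$q_u^\star\le0\le-T^2/D_u+2n^2$. Since
$\E\min_{u\in\mathcal U}\xi_u=-\sqrt{2/\pi}\,h$, equation \eqref{eq:inv} gives
\begin{equation}\label{eq:oracle}
 -\E q^\star\ge\E\frac{T^2}{D_*}+c\,n^2h-C(n^2\delta h+n).
\end{equation}

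\emph{Step 4: selection.}
By \eqref{eq:inner},
\[
 (s^\top G_ux)^2=(T+Z)^2+2n\gamma^2\bar\lambda\,\xi_u+\cO(n^2\delta h).
\]
Multiply by \eqref{eq:inv}. The leading terms in $\xi_u$ cancel, because
$n\bar\lambda/\bar D=n^2/\bar D^2$. Thus
\[
 |s|_\cC^2=\max_{u\in\mathcal U}\frac{(s^\top G_ux)^2}{D_u}
 =\frac{(T+Z)^2}{D_*}+\cO(n^2\delta h).
\]
Choose $\delta_0$ so small that the errors of order $n^2\delta h$ use at most
half of the term $c\,n^2h$ in \eqref{eq:oracle}. Then \eqref{eq:bayes},
\eqref{eq:base} and \eqref{eq:oracle} give
\[
 \Reg\cdot\E|x|^{-2}\ge c\,\delta n^{3/2}d^{1/2}-C(n+\delta^{-6}).
\]
Take $\delta=\delta_0$. For small enough $d/n$ this choice is allowed and the
first term dominates. Since $\E|x|^{-2}\le50/\kappa$, the first claim follows.

\emph{Step 5: weighting.}
The span of the candidates lies in $\R a+\{e_u:u\in\R^d\}$. Let a tilde denote
projection onto the orthogonal complement of $a$. Then
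\[
 |s|_\cC^2\le\frac{(T+Z)^2}{|a|^2}
 +\sup_{u\in\R^d,\,|u|=1}\frac{(\widetilde s^{\,\top}e_u)^2}{|\widetilde e_u|^2}.
\]
The first term is $(T+Z)^2/D_*+\cO(n^2\delta^4)$. In the second,
$\widetilde s=s+\widehat\lambda a$ with
$\widehat\lambda=(T+Z)/|a|^2=\bar\lambda+\cO(n\delta)$. By \eqref{eq:inner},
the supremum of the numerator is $\cO(n^2\delta^2h^2)$. The second coordinate
of $e_u$ is zero, while that of $a$ has square at least $1/2$. So
$(a^\top e_u)^2\le(|a|^2-\frac12)|e_u|^2$, and
\[
 |\widetilde e_u|^2\ge\frac{|e_u|^2}{2|a|^2}\ge\frac{\gamma^2t^2}{2|a|^2}.
\]
The second term is therefore $\cO(n^2h^2/\delta^2)=\cO(nd)$. As in Step 4,
\[
 \Reg\cdot\E|x|^{-2}\ge c\,\delta n^{3/2}d^{1/2}-C(n^2\delta^4+nd+\delta^{-6}).
\]
Take $\delta=c_0(d/n)^{1/6}$, where $c_0\le\delta_0$ and $Cc_0^3\le c/2$. This
choice is allowed when $d/n$ is small. The right side is then at least
$\frac12cc_0n^{4/3}d^{2/3}-C(1+c_0^{-6})nd$. The first term dominates for small
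$d/n$, which proves the second claim.
\end{proof}

\begin{corollary}[The three minimax rates]\label{cor:rates}
Let $n\ge6$, $M\ge2$, $\kappa\ge4$ and $\varepsilon=\min\{1,\log M/n\}$. For
every design sequence with $\widehat\Sigma\to\Sigma\succ0$,
\[
 \mathcal R_{\mathrm{sel}}\asymp\kappa n^2\varepsilon^{1/2},\qquad
 \mathcal R_{\mathrm{wt}}\asymp\kappa n^2\varepsilon^{2/3},\qquad
 \mathcal R_{\mathrm{all}}\asymp\kappa n^2\varepsilon .
\]
\end{corollary}

\begin{proof}
Since $d/n\asymp\varepsilon$, the lower bounds are Theorems~\ref{thm:lower}
and~\ref{thm:lower2}. For $\log M\le n$, the upper bounds are
Theorems~\ref{thm:upper} and~\ref{thm:upper2}. For $\log M>n$ they follow from
\eqref{eq:ml}, because ML is a selection rule.
\end{proof}

\begin{remark}[Growing dictionaries]
Adding kernels can only lower $q^\star$. Suppose that a growing dictionary,
with condition numbers at most $\kappa$, eventually contains the kernels of
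Theorem~\ref{thm:lower} for $d=\lfloor n/4\rfloor$. Then every estimator has
regret at least $c\kappa n^2$, which is within a constant factor of the regret
of ML. The vanishing criterion regret in \cite[Thm.~11]{chen2026} therefore has
no general counterpart for the risk.
\end{remark}

\section{Plug-in Selector}

The selection rule of Theorem~\ref{thm:upper2} changes its probabilities
gradually. The rule of \cite[Sec.~VII]{chen2026} takes the kernel with the
smallest plug-in criterion and mixes it with ML using the plug-in weight. Its
correction can jump where two criteria tie.

\begin{theorem}[Infinite regret of the plug-in selector]\label{thm:plugin}
Let $n\ge6$, and let the dictionary consist of the two kernels with
$G_\pm=\diag(1\pm\frac12,\,1\mp\frac12,\,1,\dots,1)$. Then the plug-in selector
has $\Reg=\infty$.
\end{theorem}

\begin{proof}
At $x_0=(1,1,0,\dots,0)$ we have $T_\pm=n$ and $r_\pm=5/4$, so
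\eqref{eq:interior} holds near $x_0$. Put $\psi=x_1^2-x_2^2$ and
$D=|x|^2+(x_1^2+x_2^2)/4$. Then $D_\pm=D\pm\psi$ and $p_\pm=|x|^2\pm\psi/2$.
Since $D<2|x|^2$, both $D_+-D_-$ and $r_+-r_-$ have the sign of $\psi$. By
\eqref{eq:interior}, so does $q_+^\star-q_-^\star$.

The plug-in weights are consistent at $x\ne0$, and the selector is consistent
wherever the oracle kernel is unique \cite[Thms.~3, 5 and 10]{chen2026}. Near
$x_0$, the correction therefore converges in probability to a field $g$ that
equals $g_-$ for $x_1>x_2$ and $g_+$ for $x_1<x_2$, where
$g_\pm=-n\omega_\pm^\star G_\pm x/p_\pm$. On the hyperplane $x_1=x_2$, the two
factors $n\omega_\pm^\star/p_\pm$ have a common value $\lambda>0$. The component
of $g$ along the normal $(1,-1,0,\dots,0)/\sqrt2$ thus jumps upward by
$J=\lambda(x_1+x_2)/\sqrt2>0$.

Apply Lemma~\ref{lem:bayes} with $\cC(x)=\{g(x)\}$, and integrate by parts on
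each side of the hyperplane. This gives
\[
 \Reg\cdot\E|x|^{-2}\ge\int(\cS[g]-q^\star)\phi^2+2\int_{x_1=x_2}J\phi^2 ,
\]
where $\cS[g]$ is computed off the hyperplane and the last integral is a
surface integral. Let $\phi^2$ be a fixed radial bump density, rescaled to a
ball of radius $\eta$ about $x_0$. As $\eta\to0$, the first integral stays
bounded, the second grows like $1/\eta$, and $\E|x|^{-2}\to1/2$.
\end{proof}

\section{Limitations and Future Work}

Except in Theorem~\ref{thm:finite}, the sample size tends to infinity with $n$
fixed. The constants are uniform in $n$, $M$ and $\kappa$, but we do not
quantify how large $N$ must be. We assume known noise variance and treat the
scaled EB oracle, not its SURE or GCV variants.

The upper bounds hold for every dictionary. The lower bounds use dictionaries
built for the purpose, and a particular collection of standard kernels may be
easier. A description of the minimax regret for each individual dictionary
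remains open, as do the sharp constants. We have not tested the aggregate
numerically.

\section{Conclusion}

Choosing a kernel from data has a second-order cost that the XMSE criterion
does not record. Relative to the largest oracle gain, the cost is of order
$\varepsilon^{1/2}$ for selection, $\varepsilon^{2/3}$ for weighting and
$\varepsilon$ for the best estimator. The last rate requires corrections outside
the span of the candidates, and the commutator term supplies them.

\end{document}
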